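# Stable allocation of emission permits for firms with Leontief technologies: the exact cap threshold and the cost of exceeding it

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study firms with linear technologies whose emission permits are capped, taxed and rationed by the constrained equal awards ($CEA$) rule. Let $r$ be the cap and $d_1\le\dots\le d_n$ the individual demands. Gutiérrez, Llorca, Sánchez-Soriano and Mosquera proved that the pessimistic core is nonempty if $r\le n(d_1+d_2)/2$. We prove that it is nonempty up to the threshold $r^*=\sum_i\min\{d_i,d_1+d_2\}$. For any demands of three or more firms, no order preserving rule guarantees this at a larger cap. We then show that, for every cap, a subsidy of at most $k-1$ times the total profit stabilizes cooperation, where $k$ is the largest number of private resources used by one good. This follows from a bound that does not depend on the number of firms and vanishes at $r^*$. In the worst case, no rule can improve the constant $k-1$, or improve the bound by more than a factor of four. With a single good we find the worst case exactly. The proportional rule has no such bound, even with two resources.

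## 1 Introduction

An authority that caps greenhouse gas emissions has to decide who receives the permits. If the requests exceed the cap, it can ration them with a bankruptcy rule. Firms may respond by pooling their resources and filing joint requests. The award of one group then depends on how the others are organized, and it may be impossible to share the profit of the sector so that no group wishes to leave.

Gutiérrez, Llorca, Sánchez-Soriano and Mosquera (2018) model this problem as a game with externalities. Their main stability result, Corollary 13 of that paper, concerns the constrained equal awards ($CEA$) rule. Suppose that the demand of the grand coalition exceeds the cap $r$, and that the individual demands $d_1\le\dots\le d_n$ satisfy

$$r\le \frac n2\,(d_1+d_2). \tag{1}$$

Then the pessimistic core is nonempty. Condition (1) is restrictive, since two very small firms are enough to violate it. This raises three questions.

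a) Up to what cap do the individual demands guarantee a nonempty core?

b) How far from stable can the sector be when the cap is larger?

c) Would another rule do better?

The answer to the first question is

$$r^*=\sum_{i=1}^n\min\{d_i,\,d_1+d_2\}.$$

For the second we use the cost of stability, which is the least total payment that satisfies every coalition, divided by the total profit. Let $k$ be the largest number of private resources used by one good, and let $\delta=\max\{0,1-r^*/r\}$. Our main result, Theorem 9, places no condition on the cap or the demands. It states that the cost of stability of the pessimistic game under $CEA$ is at most

$$\Gamma_k(\delta)=\begin{cases}\left(\sqrt{1-\delta}+\sqrt{(k-1)\delta}\right)^2 & \text{if }\delta\le 1-1/k,\\[2pt] k & \text{otherwise.}\end{cases} \tag{2}$$

Condition (1) implies $\delta=0$, and $\Gamma_k(0)=1$ means that the core is nonempty. The earlier result is therefore a special case.

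As for the third question, no rule has a better uniform bound than $k$, and no rule reduces the worst-case subsidy below a quarter of $\Gamma_k(\delta)-1$. With a single good, the worst-case cost of stability under $CEA$ is exactly $1+(k-1)\delta$, and no rule does better. Moreover, $CEA$ is the only anonymous and consistent rule that guarantees a nonempty core up to $r^*$.

Section 2 discusses related work and Section 3 explains the approach. Section 4 sets out the model. Section 5 contains the stability results, and Section 6 examines their sharpness. Managerial implications and final remarks follow in Sections 7 and 8. The proofs are collected in the appendix.

## 2 Literature review

Two lines of work are relevant: (i) linear production with a rationed resource, and (ii) the stabilization of games with an empty core.

Owen (1975) showed that valuing the resources of each firm at dual prices gives a core allocation of a linear production game. Recent extensions cover non-transferable utility (Martínez Mori and Toriello, 2025) and conic technologies (Martínez-Antón and Puerto, 2026). A common resource leads instead to games in partition function form, as in the fishery model of Funaki and Yamato (1999).

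Gutiérrez et al. (2016) added a limited common resource to Owen's model. They proved that the core is nonempty when the cap covers the demand of the grand coalition, and that it can be empty otherwise. When the individual demands add up to more than the cap, they also obtained a nonempty core for a game with smaller values, in which a coalition is served only after all outsiders. Gutiérrez et al. (2018) introduced the games defined by bankruptcy rules that we study, and theirs is the closest work. Besides the result quoted above, they showed that $CEA$ is incentive compatible, a property that parallels the strategy-proofness of the uniform rule (Sprumont, 1991). We know of no later weakening of (1). Gallo and Inarra (2018) relate consistency to stability in a different model, where each coalition rations its own output.

The cost of stability was studied by Bachrach et al. (2009). Expressed as a ratio, it is at most $\sqrt n$ for superadditive games, and this order cannot be improved. Our bounds depend on the technology instead of on $n$.

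We borrow three ideas. The conversion of permit allocations into profit allocations by dual prices comes from Owen (1975) and Gutiérrez et al. (2016, 2018). Lemma 6 charges the profit of an activity once to each of its inputs, adapting the pricing of complementary items in Feldman et al. (2015) and Dütting et al. (2020). The passage from two claimants to many in Proposition 12 is the usual consistency argument (Aumann and Maschler, 1985; Thomson, 2015).

## 3 Our approach

We keep the model and the rule of Gutiérrez et al. (2018). We first identify a quota that each firm is sure to obtain alone, however its rivals are grouped. Valuing these quotas and the private resources at dual prices gives a basic payoff. Up to $r^*$ the quotas exhaust the cap, and the basic payoff is in the core.

Above $r^*$ some profit is left unassigned, and coalitions compete for it. We then select a reference family of disjoint coalitions that makes the best use of a common ceiling on awards. Each of their members is paid enough to cover the loss its departure would cause. A deviating coalition whose award is below the ceiling cannot gain, because it would otherwise improve the reference family. One whose award is above the ceiling cannot gain either, because what remains of the reference family absorbs too many permits. A penalty on the size of the family keeps the total payment small near the threshold.

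## 4 Preliminaries

### 4.1 Cooperative TU-games

A TU-game on $N=\{1,\dots,n\}$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For $u\in\mathbb R^N$ we write $u(S)=\sum_{i\in S}u_i$. We call $u$ *stable* if $u(S)\ge v(S)$ for all $S\subseteq N$. The core consists of the stable vectors with $u(N)=v(N)$.

All our games satisfy $0\le v(S)\le v(N)$. Their *cost of stability* is

$$CoS(v)=\frac{\min\{u(N): u\text{ is stable}\}}{v(N)},$$

with $CoS(v)=1$ if $v(N)=0$. The core is nonempty exactly when $CoS(v)=1$. In general, $(CoS(v)-1)\,v(N)$ is the least subsidy that stabilizes the grand coalition. Equivalently, $v(N)$ can be divided without a subsidy so that every $S$ receives at least $v(S)/CoS(v)$.

### 4.2 Bankruptcy problems

A *rule* $f$ takes an estate $E\ge0$ and finitely many claims $\kappa_i\ge0$. It returns awards $0\le f_i\le\kappa_i$ whose sum is $\min\{E,\sum_i\kappa_i\}$. When the claims exceed the estate:

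- $CEA$ awards $\min\{\kappa_i,\lambda\}$ for a common ceiling $\lambda$;
- the proportional rule ($PROP$) awards a common fraction of each claim;
- the constrained equal losses rule ($CEL$) awards $\max\{0,\kappa_i-\mu\}$ for a common $\mu$.

A rule is *order preserving* if $\kappa_i\le\kappa_j$ implies $f_i\le f_j$. It is *anonymous* if it does not depend on the names of the claimants. It is *consistent* if applying it to any subset of the claimants, with the sum of their awards as the estate, returns the same awards.

### 4.3 Production model and assumptions

There are $n\ge2$ firms, a finite set $G$ of goods and a finite set $Q$ of private resources. An $LPP$ situation (linear production with a limited external resource) consists of the following data.

1. One unit of good $j$ requires $a_{tj}\ge0$ units of resource $t$ and $e_j>0$ permits. The set $Q_j=\{t:a_{tj}>0\}$ is nonempty. We write $A=(a_{tj})$.
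2. Firm $i$ owns $b^i\in\mathbb R^Q_+$, and coalition $S$ owns $b^S=\sum_{i\in S}b^i$.
3. The cap is $r>0$ and the tax per permit is $c>0$.
4. Good $j$ sells at price $p_j$, and its *margin* $\rho_j=p_j-ce_j$ is positive.

Gutiérrez et al. (2018) also assume that some resource is used by every good. We do not need this. All our examples satisfy it except the one in Theorem 13(ii). In examples we specify margins, since these can be realized for any $c$.

With at most $z$ permits, coalition $S$ can earn

$$F(S,z)=\max\{\rho\cdot x:\ Ax\le b^S,\ e\cdot x\le z,\ x\ge0\}. \tag{3}$$

The function $F(S,\cdot)$ is continuous, concave, nondecreasing and eventually constant, and $F(S,0)=F(\emptyset,z)=0$. The *demand* $d_S$ is its smallest maximizer, so

$$F(S,z)=F(S,\min\{d_S,z\}). \tag{4}$$

On $[0,d_S]$ the function is strictly increasing, so an optimal plan uses all $z$ permits. Hence (3) agrees there with the profit in Gutiérrez et al. (2018), where the tax is paid on every permit received. Demands need not be additive or monotone in $S$.

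An $f$-$LPP$ situation is an $LPP$ situation together with a rule $f$. When a partition $P$ of $N$ forms, each block $S$ claims $d_S$ against the estate $r$ and receives $f(S|P)$. The *pessimistic game* is

$$v_f(S)=\min_{P\ni S}F\big(S,f(S|P)\big),$$

and its core is the *pessimistic core*. Note that $v_f(N)=F(N,r)$.

We write $v=v_{CEA}$. For a partition $P$ and a nonempty coalition $S$, put

$$\lambda(P)=\max\Big\{\lambda\in[0,r]:\sum_{T\in P}\min\{d_T,\lambda\}\le r\Big\},\qquad \lambda_S=\min_{P\ni S}\lambda(P).$$

Then $CEA(S|P)=\min\{d_S,\lambda(P)\}$, and (4) gives

$$v(S)=F(S,\lambda_S). \tag{5}$$

## 5 Allocation of the permits using the CEA rule

**Definition 1** *Write $d_i=d_{\{i\}}$, and let $s$ be the sum of the two smallest individual demands. The threshold $r^*$ and the parameters $\delta$ and $k$ of an $LPP$ situation are*

$$r^*=\sum_{i\in N}\min\{d_i,s\},\qquad \delta=\max\Big\{0,\,1-\frac{r^*}{r}\Big\},\qquad k=\max_{j\in G}|Q_j|.$$

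Thus $\delta$ is the fraction of the cap that lies above the threshold. Every demand other than the two smallest is at least $s/2$, so

$$\frac n2\,s\le r^*\le(n-1)s.$$

The left side is the bound in (1). For $n\ge3$ and $s>0$, the first inequality is strict unless all individual demands are equal.

### 5.1 Stability up to the threshold

The first lemma identifies the quotas that firms can secure alone.

**Lemma 2** *There is $\tau\in[0,\min\{s,r\}]$ such that the quotas $h_i=\min\{d_i,\tau\}$ satisfy $h(N)=\min\{r,r^*\}$. Moreover, $\lambda(P)\ge\tau$ for every partition $P$.*

Fix an optimal dual solution $(y,\pi)\ge0$ of the program defining $F(N,r)$. Here $y$ prices the resources and $\pi$ prices the permits, net of tax. This solution is dual feasible for every $S$ and $z$, so duality and (4) give

$$v(N)=y\cdot b^N+\pi r,\qquad F(S,z)\le y\cdot b^S+\pi\min\{d_S,z\}. \tag{6}$$

Define the *basic payoff* $w\ge0$ and the *unassigned profit* $D$ by

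$$w_i=y\cdot b^i+\pi h_i,\qquad D=v(N)-w(N)=\pi\delta r\le\delta\,v(N). \tag{7}$$

A *packing* is a possibly empty family $\mathcal T$ of disjoint nonempty coalitions. We denote its union by $U(\mathcal T)$. Its *surplus* at ceiling $\lambda$ is

$$\sigma_\lambda(\mathcal T)=\sum_{T\in\mathcal T}\big(F(T,\lambda)-w(T)\big).$$

The next lemma says that a deviating coalition must share the unassigned profit with any packing of the outsiders.

**Lemma 3** *Let $S$ be a nonempty coalition, $\mathcal T$ a packing with $U(\mathcal T)\subseteq N\setminus S$, and $0\le\lambda\le\lambda_S$. Then*

$$v(S)-w(S)+\sigma_\lambda(\mathcal T)\le D.$$

**Theorem 4** *In a $CEA$-$LPP$ situation with $r\le r^*$, the vector $h$ is the $CEA$ division of $r$ among the individual demands, and $w$ belongs to the pessimistic core. In fact, a coalition $S$ whose outsiders stay single obtains at most $h(S)$ permits and earns at most $w(S)$.*

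So stability does not rely on the outsiders organizing a punishment. It holds under the $\gamma$-core expectations of Chander and Tulkens (1997). The following example shows why it is not enough for the individual demands to exhaust the cap.

**Example 5** *One good, with margin 1, requires one permit and one unit of each of two resources. Let $b^1=(1,5)$, $b^2=(5,1)$ and $b^3=(4,4)$. Then*

$$(d_1,d_2,d_3)=(1,1,4),\quad d_{\{1,2\}}=6,\quad d_{\{1,3\}}=d_{\{2,3\}}=5,\quad d_N=10.$$

*Condition (1) covers $r\le3$, whereas $r^*=4$. At $r=4$, Theorem 4 gives the core allocation $(1,1,2)$. For $4<r\le6$ we have*

$$v(\{1,2\})=r/2,\qquad v(\{1,3\})=v(\{2,3\})=r-1.$$

*These three values add up to more than $2v(N)=2r$. Hence the core is empty, although $d_1+d_2+d_3\ge r$.*

### 5.2 Stability for an arbitrary cap

We need to bound the damage a coalition suffers when some of its members leave. Call $\ell^T\in\mathbb R^T_+$ a *loss vector* for $(T,\lambda)$ if

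$$F(T,\lambda)-F(T\setminus S,\lambda)\le\ell^T(T\cap S)\qquad\text{for all }S\subseteq N.$$

**Lemma 6** *For every nonempty coalition $T$ and every $\lambda\ge0$ there is a loss vector with $\ell^T(T)\le k\,F(T,\lambda)$.*

Next we choose the reference family. Given a penalty $\eta\ge0$, call a packing *$(\lambda,\eta)$-optimal* if it maximizes

$$\sigma_\lambda(\mathcal T)-\eta\,w(U(\mathcal T))$$

over all packings. The surplus of an optimal packing can jump as $\lambda$ varies, so we allow a lottery.

**Lemma 7** *For every $\eta\ge0$ there are $\lambda\in[0,r]$ and a random packing $\mathcal T$, taking at most two values, each of them $(\lambda,\eta)$-optimal, such that $\mathbb E\,\sigma_\lambda(\mathcal T)\le D$, with equality if $\lambda<r$.*

The lottery serves only to define the following deterministic payoff.

**Proposition 8** *Let $\eta$, $\lambda$ and $\mathcal T$ be as in Lemma 7. Choose any loss vector $\ell^T$ for $(T,\lambda)$ for each coalition $T$ that can occur in $\mathcal T$, and put*

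$$u_i(\mathcal T)=\begin{cases}\ell^T_i & \text{if } i\in T\in\mathcal T,\\ (1+\eta)w_i & \text{if } i\notin U(\mathcal T).\end{cases}$$

*Then $u=\mathbb E\,u(\mathcal T)$ is stable in $v$.*

Optimizing the penalty gives the main result.

**Theorem 9** *In every $CEA$-$LPP$ situation,*

$$CoS(v)\le\Gamma_k(\delta)\le k,$$

*where $\Gamma_k$ is defined in (2). If there is only one good, then*

$$CoS(v)\le1+(k-1)\delta.$$

The function $\Gamma_k$ is continuous and nondecreasing, because $\sqrt{1-\delta}+\sqrt{(k-1)\delta}$ is concave and attains its maximum $\sqrt k$ at $\delta=1-1/k$. Expanding the square gives

$$\Gamma_k(\delta)-1\le(k-2)\delta+2\sqrt{(k-1)\delta}\qquad(k\ge2) \tag{8}$$

for $\delta\le1-1/k$. The inequality persists for larger $\delta$, since its right side is increasing.

Gutiérrez et al. (2018) leave firms with different technologies for further research. Theorem 9 covers the following version of that problem. Firm $i$ can produce only the goods in a set $G_i\subseteq G$, where different processes for one product count as different goods. Coalition $S$ pools its resources and can produce the goods in $\bigcup_{i\in S}G_i$. Demands, the threshold and the game are defined from this restricted form of (3).

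**Corollary 10** *With different technologies in this sense, $CoS(v)\le\Gamma_{k+1}(\delta)$. In particular, the pessimistic core is nonempty if $r\le r^*$.*

## 6 Sharpness and comparison with other rules

### 6.1 The threshold

A particular situation may have a nonempty core above $r^*$. With three or more firms, however, this can never be deduced from the individual demands and the cap.

**Theorem 11** *Let $n\ge3$, let $0\le d_1\le\dots\le d_n$, and let $r>r^*$. There is an $LPP$ situation with one good, three resources, these individual demands and this cap, whose pessimistic core is empty under every order preserving rule.*

Reaching the threshold singles out $CEA$.

**Proposition 12** *Let $f$ be anonymous and consistent. If the pessimistic core is nonempty in every three-firm $f$-$LPP$ situation with $r\le r^*$, then $f=CEA$.*

### 6.2 The cost of stability

The next result applies to all rules, including those that discriminate between claimants.

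**Theorem 13** *Let $k\ge2$, $0<\delta\le1$ and $\varepsilon>0$.*

*(i) There is a one-good $LPP$ situation with parameters $k$ and $\delta$ in which every rule $f$ has*
$$CoS(v_f)\ge1+(k-1)\delta-\varepsilon.$$

*(ii) There is an $LPP$ situation with parameters $k$ and $\delta$ in which every rule $f$ has*
$$CoS(v_f)\ge1+\tfrac14\big(\Gamma_k(\delta)-1\big)-\varepsilon.$$

Part (i) shows that the one-good bound of Theorem 9 is exact and, taking $\delta=1$, that the uniform bound $k$ is exact. Part (ii) shows that the square root in (8) is unavoidable with several goods. If a resource common to all goods is required in (ii), one can add a resource that never binds, which raises $k$ by one.

A bound independent of $n$ is not a property of the production model alone. It fails for two other classical rules.

**Proposition 14** *For every integer $m\ge3$ there is an $LPP$ situation with two resources and $n=\binom m2$ firms in which $CoS(v_{PROP})$ and $CoS(v_{CEL})$ are both at least $m/3>\sqrt{2n}/3$.*

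By Theorem 9, the cost of stability under $CEA$ is at most 2 in the same situations.

## 7 Managerial implications

The threshold is computed from the individual demands alone. An authority that uses $CEA$ and keeps the cap at or below $r^*$ knows that a stable division of the profit exists, without knowing the demand of any larger coalition. Given the production data, one linear program yields such a division. Since the rule is unchanged, the incentive compatibility theorem of Gutiérrez et al. (2018) applies as before.

The cap is often fixed on other grounds and may exceed $r^*$. Theorem 9 then bounds the subsidy needed to keep the sector together. Without a subsidy, every coalition can still be given at least the fraction $1/\Gamma_k(\delta)$ of its pessimistic value. This guaranteed fraction never falls as the cap is tightened. The choice of rule also matters: under proportional rationing, the subsidy can be an arbitrarily large multiple of the total profit.

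## 8 Concluding remarks

We have found the largest cap at which individual demands guarantee a nonempty pessimistic core under $CEA$, and we have bounded the cost of stability at every cap. The threshold, the uniform bound $k$ and the one-good bound are exact in the worst case.

Two questions remain open. With several goods and $0<\delta<1$, the worst-case subsidy is determined only within a factor of four. In addition, the payoff in Proposition 8 requires an optimization over packings, and we do not claim that it can be computed in polynomial time.

## 9 Appendix

**Proof of Lemma 2.** The function $H(t)=\sum_i\min\{d_i,t\}$ is continuous, with $H(0)=0$ and $H(s)=r^*$. If $s>r$, the two smallest demands alone give $H(r)\ge\min\{s,r\}=r$. In either case $H(\min\{s,r\})\ge\min\{r,r^*\}$, so $\tau$ exists.

We claim that $\min\{d_T,\tau\}\le h(T)$ for every nonempty $T$. For a singleton this is an equality. If $T$ contains two firms $i\ne j$, then $d_i+d_j\ge s\ge\tau$, and

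$$h(T)\ge h_i+h_j\ge\min\{d_i+d_j,\tau\}=\tau.$$

Summing over the blocks of $P$ gives $\sum_{T\in P}\min\{d_T,\tau\}\le h(N)\le r$. Hence $\lambda(P)\ge\tau$. ■

**Proof of Lemma 3.** Let $W=S\cup U(\mathcal T)$. Let $P$ consist of $S$, the members of $\mathcal T$ and the singletons of $N\setminus W$. By Lemma 2, each of these singletons $\{i\}$ receives at least $h_i$. The blocks contained in $W$ therefore receive at most $r-h(N\setminus W)$ in total. Since $\lambda\le\lambda_S\le\lambda(P)$, equations (5) and (6) give

$$v(S)+\sum_{T\in\mathcal T}F(T,\lambda)\le y\cdot b^W+\pi\big(r-h(N\setminus W)\big)=w(W)+D.$$

Subtracting $w(W)$ proves the result. ■

**Proof of Theorem 4.** Here $h(N)=r$ and $h_i=\min\{d_i,\tau\}$, so $h$ is the $CEA$ division. If the outsiders of $S$ stay single, Lemma 2 gives them at least $h(N\setminus S)$ permits. Thus $S$ obtains at most $h(S)$, and by (6) it earns at most $w(S)$. In particular $v(S)\le w(S)$. Finally, $w(N)=v(N)$ by (7). ■

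**Proof of Lemma 6.** Let $x$ be optimal for $F(T,\lambda)$, and let $J=\{j:x_j>0\}$. For $j\in J$ and $t\in Q_j$, feasibility implies $b^T_t>0$. Define

$$\ell^T_i=\sum_{j\in J}\rho_jx_j\sum_{t\in Q_j}\frac{b^i_t}{b^T_t},\qquad i\in T.$$

Then $\ell^T(T)=\sum_{j\in J}|Q_j|\rho_jx_j\le kF(T,\lambda)$.

Given $S$, put $x'_j=x_j\min_{t\in Q_j}\big(b_t^{T\setminus S}/b^T_t\big)$ for $j\in J$, and $x'_j=0$ otherwise. Clearly $e\cdot x'\le\lambda$. If $b^T_t>0$, then

$$\sum_ja_{tj}x'_j\le\frac{b_t^{T\setminus S}}{b^T_t}\sum_ja_{tj}x_j\le b_t^{T\setminus S}.$$

If $b^T_t=0$, neither plan uses resource $t$. Hence $x'$ is feasible for $F(T\setminus S,\lambda)$, and

$$F(T,\lambda)-F(T\setminus S,\lambda)\le\sum_{j\in J}\rho_jx_j\max_{t\in Q_j}\frac{b_t^{T\cap S}}{b^T_t}\le\ell^T(T\cap S).\qquad ■$$

**Proof of Lemma 7.** Let $I^-$ be the set of $\lambda\in[0,r]$ at which some $(\lambda,\eta)$-optimal packing has surplus at most $D$. Define $I^+$ in the same way, with surplus at least $D$. These sets cover $[0,r]$. They are closed, because there are finitely many packings and each surplus is continuous in $\lambda$. Also $0\in I^-$, since $\sigma_0\le0\le D$.

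If $r\in I^-$, take $\lambda=r$ and a packing that witnesses this. Otherwise $r\in I^+$, and since $[0,r]$ is connected, some $\lambda$ belongs to both sets. A suitable lottery over the two witnessing packings then has expected surplus exactly $D$. ■

**Proof of Proposition 8.** Fix a nonempty coalition $S$. For each value of $\mathcal T$, write $U=U(\mathcal T)$ and $\ell_i=\ell^T_i$ for $i\in T\in\mathcal T$. Let $\mathcal T-S$ be the packing formed by the nonempty sets $T\setminus S$ with $T\in\mathcal T$. By the definition of a loss vector,

$$\sigma_\lambda(\mathcal T)-\sigma_\lambda(\mathcal T-S)\le\ell(S\cap U)-w(S\cap U). \tag{9}$$

There are two cases.

1) Suppose that $\lambda_S\le\lambda$. The packing $(\mathcal T-S)\cup\{S\}$ has union $U\cup S$, so the optimality of $\mathcal T$ gives

$$\sigma_\lambda(\mathcal T-S)+F(S,\lambda)-w(S)-\eta\,w(U\cup S)\le\sigma_\lambda(\mathcal T)-\eta\,w(U).$$

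Together with (5) and (9), this yields

$$v(S)\le F(S,\lambda)\le\ell(S\cap U)+(1+\eta)\,w(S\setminus U).$$

Taking expectations gives $v(S)\le u(S)$.

2) Suppose that $\lambda_S>\lambda$. Then $\lambda<r$, so $D=\mathbb E\,\sigma_\lambda(\mathcal T)$. Apply Lemma 3 to each value of $\mathcal T-S$, take expectations and use (9):

$$v(S)\le w(S)+\mathbb E\big[\sigma_\lambda(\mathcal T)-\sigma_\lambda(\mathcal T-S)\big]\le\mathbb E\big[\ell(S\cap U)+w(S\setminus U)\big]\le u(S).$$

The last inequality holds because $\eta\ge0$ and $w\ge0$. ■

**Proof of Theorem 9.** If $D=0$, Lemma 3 with the empty packing shows that $w$ is in the core. Assume therefore that $D>0$, and hence that $v(N)>0$.

*The general bound.* Let $0\le\eta\le k-1$. Take the stable vector $u$ of Proposition 8, with the loss vectors of Lemma 6, and put $\omega=\mathbb E\,w(U(\mathcal T))$. Lemma 7 gives $\mathbb E\sum_{T\in\mathcal T}F(T,\lambda)\le D+\omega$. Therefore

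$$\begin{aligned}u(N)&\le k(D+\omega)+(1+\eta)\big(w(N)-\omega\big)\\&=kD+(1+\eta)w(N)+(k-1-\eta)\,\omega.\end{aligned} \tag{10}$$

For $\eta=k-1$ the right side is $k\,v(N)$, so $CoS(v)\le k$.

Let $\Delta=D/v(N)$, and suppose that $\Delta\le1-1/k$. Then $k\ge2$ and $w(N)>0$, and we may choose

$$\eta=\sqrt{(k-1)D/w(N)}\in(0,k-1].$$

An optimal packing is at least as good as the empty one, so $\eta\,\omega\le\mathbb E\,\sigma_\lambda(\mathcal T)\le D$. Substituting in (10),

$$u(N)\le(1+\eta)w(N)+\Big(1+\frac1\eta\Big)(k-1)D=\Big(\sqrt{w(N)}+\sqrt{(k-1)D}\Big)^2.$$

Since $w(N)=(1-\Delta)v(N)$, we have $CoS(v)\le\Gamma_k(\Delta)$ in all cases. By (7), $\Delta\le\delta$, and $\Gamma_k$ is nondecreasing.

*One good.* Discard the unused resources, so that $|Q|=k$. Choose the units of the good, the resources and money so that all coefficients and the margin equal 1. Then

$$d_S=\min_{t\in Q}b^S_t,\qquad F(S,z)=\min\{z,d_S\}. \tag{11}$$

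If $d_N\le r$, there is an optimal dual solution with $\pi=0$. For this solution $D=0$, so the core is nonempty. Otherwise take $y=0$ and $\pi=1$, so that $w=h$, $v(N)=r$ and $D=\delta r$.

Apply Lemma 7 with $\eta=0$. If $T$ belongs to an optimal packing, then $g_T=F(T,\lambda)-h(T)\ge0$, since otherwise removing $T$ would improve the packing. Put $\bar b^i_t=b^i_t-h_i\ge0$, and note that $\bar b^T_t\ge g_T$. For $T'\subseteq T$, let $\mu_t(T')=\bar b^{T'}_t/\bar b^T_t$, with value 0 if the denominator vanishes. Define

$$\ell^T_i=h_i+g_T\sum_{t\in Q}\mu_t(\{i\}).$$

To see that this is a loss vector, consider the output

$$h(T\setminus S)+g_T\Big(1-\max_t\mu_t(T\cap S)\Big).$$

It is at most $h(T)+g_T\le\lambda$. For every $t$, it is also at most $h(T\setminus S)+\bar b_t^{T\setminus S}=b_t^{T\setminus S}$. So $T\setminus S$ can produce it, and

$$F(T,\lambda)-F(T\setminus S,\lambda)\le h(T\cap S)+g_T\max_t\mu_t(T\cap S)\le\ell^T(T\cap S).$$

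Since $\ell^T(T)\le h(T)+kg_T$, Proposition 8 gives a stable vector with

$$u(N)\le h(N)+k\,\mathbb E\,\sigma_\lambda(\mathcal T)\le(1-\delta)r+k\delta r.\qquad ■$$

**Proof of Corollary 10.** For each good $j$, introduce a new resource. One unit of it is needed per unit of $j$, and no other good uses it. Give firm $i$ the amount $1+\min_{t\in Q_j}b^N_t/a_{tj}$ if $j\in G_i$, and nothing otherwise. The new constraint forces $x_j=0$ if no member of the coalition can produce $j$, and is redundant otherwise. We obtain an ordinary $LPP$ situation with the same function $F$ and with parameter $k+1$. Theorem 9 applies. ■

In the remaining proofs, a *unit situation* is a one-good situation in which all coefficients and the margin equal 1, so that (11) holds. We also use the following bound, which holds for every rule because no award exceeds its claim:

$$f(S|P)\ge\min\Big\{d_S,\ r-\sum_{T\in P\setminus\{S\}}d_T\Big\}. \tag{12}$$

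**Proof of Theorem 11.** Write $d(S)=\sum_{i\in S}d_i$, and fix $M>r+d(N)$. Consider the unit situation with $Q=\{1,2,3\}$ and

$$b^i_t=\begin{cases}d_i+M&\text{if } i\le3\text{ and }t\ne i,\\ d_i&\text{otherwise.}\end{cases}$$

Then $d_S=d(S)+M\max\{0,|S\cap\{1,2,3\}|-1\}$. The individual demands are as prescribed, and $v_f(N)=r$ for every rule $f$.

Let $f$ be order preserving. For $i=1,2$, inequality (12) gives $v_f(N\setminus\{i\})\ge r-d_i$. Any core vector therefore satisfies $u_1+u_2\le d_1+d_2=s$.

Now let $P$ contain $\{1,2\}$, and put $z=f(\{1,2\}|P)$. This block claims at least $M$, while every other block $T$ claims $d(T)<M$. So the whole cap is awarded, and $f(T|P)\le\min\{d(T),z\}$. If $z\le s$, then

$$r\le s+\sum_{T\in P,\ T\ne\{1,2\}}\min\{d(T),s\}\le s+\sum_{i\ge3}\min\{d_i,s\}=r^*,$$

a contradiction. Thus $v_f(\{1,2\})>s$, and the core is empty. ■

**Proof of Proposition 12.** Consider two claims with $\kappa_1+\kappa_2>E>0$, and put $a=\min\{\kappa_1,E/2\}$. We first show that

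$$\kappa_2\ge E-a\quad\Longrightarrow\quad f_1\ge a. \tag{13}$$

Let $t=(E-a)/2$ and $\gamma=\kappa_2-2t\ge0$. Take the unit situation with $r=E$ and

$$b^1=(\kappa_1,\kappa_1),\qquad b^2=(t+\gamma,t),\qquad b^3=(t,t+\gamma).$$

The individual demands are $(\kappa_1,t,t)$. If $\kappa_1\le E/2$, none of them exceeds the sum of the other two, so $r^*=\kappa_1+2t=E$. If $\kappa_1>E/2$, then $t=E/4$ and again $r^*=E$. By hypothesis there is a core vector $u$, and $u(N)=E$.

We have $d_{\{1,2\}}=d_{\{1,3\}}=\kappa_1+t\ge E-t$. By (12), both coalitions are worth at least $E-t$, so $u_2,u_3\le t$. On the other hand, $d_{\{2,3\}}=\kappa_2$, so anonymity gives $v_f(\{2,3\})=E-f_1$. Hence $E-f_1\le2t$, which proves (13).

If $\kappa_1\le E/2$, then (13) gives $f_1=\kappa_1$, and the case $\kappa_2\le E/2$ is symmetric. If both claims exceed $E/2$, applying (13) to each claimant gives $f_1=f_2=E/2$. Thus $f=CEA$ for two claimants.

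In a general problem, consistency implies that every pair of awards is a two-claimant $CEA$ division. Therefore $f_i<f_j$ implies $f_i=\kappa_i$. It follows that $f_i=\min\{\kappa_i,\max_jf_j\}$ for all $i$, which is the $CEA$ division. ■

**Proof of Theorem 13.** Both constructions have $m\ge2$ groups $N_1,\dots,N_m$ of $L$ firms each, and cap $r=n=mL$. Put $\theta=1-\delta$ and $\beta=1+(m-1)\delta$. For a constant $\zeta\in(0,1]$, we will arrange the following properties:

(A) $d_i=\theta$ for all $i$, and $d_T\le\theta|T|$ whenever $T$ is disjoint from some group.

(B) $F(S,\beta L)\ge\zeta\beta L$ whenever $S$ contains one group and meets all the others.

(C) $F(N,r)\le r$.

By (A), $r^*=\theta n$, so the parameter $\delta$ is as prescribed. Let $S$ be as in (B). In any partition containing $S$, the other blocks claim at most $\theta(m-1)L=r-\beta L$ in total. Hence (12) and (4) give $v_f(S)\ge\zeta\beta L$ for every rule $f$.

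Let $u$ be stable. For each $\alpha$, take $S$ to be $N_\alpha$ together with a least paid firm from every other group. Then

$$u(N_\alpha)+\frac1L\sum_{\alpha'\ne\alpha}u(N_{\alpha'})\ge\zeta\beta L.$$

Summing over $\alpha$ and using (C), we obtain

$$CoS(v_f)\ge\zeta\,\frac{L}{L+m-1}\,\big(1+(m-1)\delta\big). \tag{14}$$

(i) Let $m=k$, and take the unit situation with $k$ resources in which a firm of $N_\alpha$ owns $\theta+n$ units of resource $\alpha$ and $\theta$ units of each other resource. A coalition $T$ that misses a group demands $\theta|T|$. A coalition that meets all groups demands at least $n\ge\beta L$. Thus (A)–(C) hold with $\zeta=1$, and (14) gives the result for large $L$.

(ii) For $\delta=1$ the statement follows from (i), so assume that $\delta<1$. Let

$$t^*=\frac{k-2}2+\sqrt{\frac{(k-2)^2}4+\frac{k-1}\delta}$$

be the positive root of $t(t-k+2)\delta=k-1$. Then $t^*\ge k-1\ge1$. Put $m=\lfloor t^*\rfloor+1\ge k$. We have $(m-1)(m-k+1)\delta\le k-1$, which is equivalent to

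$$\beta\,\frac{m-k}{m-1}\le\theta. \tag{15}$$

Moreover, $m-1\ge t^*/2$, so (8) gives

$$(m-1)\delta\ge\tfrac14\Big((k-2)\delta+2\sqrt{(k-1)\delta}\Big)\ge\tfrac14\big(\Gamma_k(\delta)-1\big). \tag{16}$$

Fix $\zeta\in(0,1)$. Each firm in $N_\alpha$ owns the following resources and no others:

- $n(\beta+1)$ units of *input* $\alpha$;
- $\theta$ units of *fuel* $\alpha$;
- $\zeta\beta\big/\binom{m-1}{k-1}$ units of *capacity* $(\alpha,K)$, for each $K\subseteq\{1,\dots,m\}\setminus\{\alpha\}$ with $|K|=k-1$.

There are three kinds of goods. Each uses one unit of every resource listed for it.

| Good | Resources | Margin | Permits |
|---|---|---|---|
| main $(\alpha,K)$ | capacity $(\alpha,K)$ and the inputs in $K$ | $1$ | $1$ |
| clean $(\alpha,\alpha')$, $\alpha'\ne\alpha$ | fuel $\alpha$ and input $\alpha'$ | $1-\zeta$ | $1-\zeta$ |
| dirty $\alpha$ | fuel $\alpha$ | $(1-\zeta)/2$ | $1$ |

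The largest number of resources used by a good is $k$. No margin exceeds the corresponding permit requirement, which gives (C).

Total output is limited by capacity and fuel to at most $n(\beta+1)$. So an input never constrains a coalition that contains one of its owners. A coalition that contains $N_\alpha$ and meets all other groups can therefore produce $\zeta\beta L$ units of the main goods $(\alpha,K)$. This gives (B).

It remains to check (A). A coalition $T$ inside one group can produce only the dirty good, so $d_T=\theta|T|$. Suppose that $T$ meets at least two groups and misses $N_\alpha$. All its fuel can be used for clean goods, which have twice the margin of the dirty ones. Hence a plan that is optimal with unlimited permits contains no dirty good. Furthermore, a capacity $(\alpha',K)$ with $\alpha\in K$ cannot be used. This excludes a fraction $(k-1)/(m-1)$ of the capacity of each member. By (15),

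$$d_T\le|T|\Big((1-\zeta)\theta+\zeta\beta\,\frac{m-k}{m-1}\Big)\le\theta|T|.$$

The result follows from (14) and (16), with $L$ large and $\zeta$ close to 1. ■

**Proof of Proposition 14.** Identify the firms with the edges of the complete graph on $m$ vertices. A *star* is the set of edges at one vertex. Any two stars meet, and each firm belongs to exactly two of them.

Choose numbers $\xi_i\in(0,1)$ that are linearly independent over the rationals. The averages $\bar\xi_S=\xi(S)/|S|$ of the nonempty coalitions are then distinct. Put $b^i=(1,\xi_i)$, $r=1$ and $\varphi(t)=1+\sqrt t$.

Let $y^S_1+y^S_2t$ be the tangent to $\varphi$ at $\bar\xi_S$. Both of its coefficients are positive. By strict concavity, there is $\epsilon\in(0,1)$ such that

$$y^S_1+y^S_2\,\bar\xi_{S'}>\varphi(\bar\xi_{S'})+\epsilon\qquad\text{whenever }S'\ne S.$$

For each nonempty $S$, introduce a good $S$ with resource requirements $(1,\bar\xi_S)$. Its margin and its permit requirement both equal $\varphi(\bar\xi_S)$. If $S$ is a star, also introduce a twin good with the same resource requirements, margin $\varphi(\bar\xi_S)+\epsilon$ and permit requirement $4n$. No margin exceeds the corresponding permit requirement, so $F(N,1)\le1$.

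Consider the program of $S$ with unlimited permits.

1) If $S$ is not a star, then $(y^S_1,y^S_2)$ is dual feasible, and only the constraint of good $S$ is tight. Its value is attained by producing $|S|$ units of that good. By complementary slackness this plan is the unique optimum, so $d_S\le2|S|$.

2) If $S$ is a star, the same argument with $(y^S_1+\epsilon,y^S_2)$ shows that the unique optimum is $|S|$ units of the twin. So $d_S\ge4n$.

In a partition containing a star $S$, no other block is a star, so the other claims add up to at most $2n$. Thus $S$ receives at least $2/3$ under $PROP$, and the whole cap under $CEL$. By producing good $S$, it earns at least $2/3$ under either rule. Summing the constraints of the $m$ stars, every stable vector satisfies $2u(N)\ge2m/3$. Hence the cost of stability is at least $m/3$. ■
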